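# Open-Set Domain Adaptation Under Latent Subtype Shift: An Exponential Barrier and How Paired Samples Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may meet a new class while the hidden subtypes of its known classes change in frequency. If the new class is separable, constrained learning finds it from few samples and needs no information about subtypes. We ask whether such information matters for running time, and show that very little of it makes an exponential difference. Suppose the source data arrive in *pairs that share an unobserved subtype*. Then a novel class cut out by a constant number of margin halfspaces can be found in quasi-polynomial time, under any reweighting of polynomially many balanced subtypes. The subtypes may overlap arbitrarily and need not be identifiable. For one halfspace and a constant number of subtypes, the time is polynomial. With unpaired samples, two subtypes already force time $\exp(d^{1/2-o(1)})$ in dimension $d$, assuming subexponential hardness of Learning with Errors. The algorithm also solves separable open-set label shift with no positivity or rank condition on the known classes.

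## 1 Introduction

A hospital that adopts a diagnostic model may see a disease that was absent from the training data. It will also see the familiar diseases in a different mix of subtypes. Both changes make the target data differ from the source data, and only the first should raise an alarm. Chaudhari, Wald and Saria (2025) call the second change *background shift*. They build their image benchmarks by reweighting subtypes whose labels are withheld from the learner. Their method, CoLOR, flags as much of the target as it can while flagging almost none of the source.

Statistically, the withheld labels are not needed. However, the constrained rule is nonconvex, and a sample bound does not say whether it can be carried out. This leads to our question:

> *What must a learner know about the subtypes in order to find the novel class quickly?*

It is enough to see two source examples known to share a subtype, without being told which one. Repeated measurements on a single patient are a natural source of such pairs.

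Our contributions are the following. Here $\gamma$ is the margin of the novel class and $\epsilon$ is the target error.

- **A quasi-polynomial algorithm from pairs:** For $k$ equally frequent source subtypes and arbitrary target proportions, we find a halfspace-separable novel class in time $d\cdot 2^{O(\log^2(k/\gamma\epsilon))}$. For fixed $k$ we obtain polynomial time. The first bound extends to Boolean combinations of halfspaces, and to infinitely many subtypes of bounded effective number (Theorem 1).
- **An exponential barrier without pairs:** Under a standard lattice assumption, no algorithm using independent source samples runs in time $\exp(O((d+1/\gamma+1/\epsilon)^c))$ for any $c<1/2$. This holds for two subtypes, where pairs give polynomial time (Theorem 2).
- **A running-time guarantee for open-set label shift:** Class labels generate pairs. We thus obtain what is, to our knowledge, the first distribution-free algorithm for this problem that is subexponential in both the number of classes and the inverse margin (Corollary 1).

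**Paper roadmap.** Section 3 defines the problem and shows that it is statistically easy. Section 4 states the results and explains why pairs help. Section 5 gives the algorithm, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Related Work

**Open-Set Domain Adaptation:** Constrained rules for novelty detection were studied by Blanchard et al. (2010), and under shift by Wald and Saria (2023) and Chaudhari et al. (2025). Garg et al. (2022) treat label shift. They prove identifiability under either strong positivity or separability with a rank condition, and analyze gradient descent in a Gaussian model. These works give no distribution-free bound on running time. With labels one can enumerate the target proportions, at a cost exponential in their number.

**Learning Halfspaces with Noise:** Under a bounded density ratio, the domain label is a version of the novelty label with Massart noise. Efficient learners reach the noise bound (Diakonikolas et al., 2019; Chandrasekaran et al., 2025). As soon as the known classes put more mass on some region in the target than in the source, the detector that flags nothing meets that bound too. Superpolynomial lower bounds for Massart noise are due to Nasser and Tiegel (2022) and Diakonikolas et al. (2022). Theorem 2 adapts the rejection sampling of the latter, which is related to that of Bruna et al. (2021). Learning under arbitrary shift is equivalent to reliable learning (Kalai and Kanade, 2021). There, polynomial approximation costs time exponential in a power of $1/\gamma$ (Kanade and Thaler, 2014; Goel et al., 2017).

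**Grouped Observations and Contrastive Learning:** Identifying a general $k$-component mixture takes groups of size $2k-1$ (Vandermeulen and Scott, 2019), so pairs need not determine the subtypes. Contrastive learning theory shows that good encoders make latent structure linearly accessible (HaoChen et al., 2021; Tosh et al., 2021; Zhai et al., 2024). Those results concern the quality of an optimized encoder, while ours concern the time needed to find one.

**Calibration and Rational Approximation:** Our training loop tests a predictor against functions of its own output. This idea comes from defensive forecasting (Vovk, 2007) and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Our analysis uses the rational approximation of Newman (1964), with denominators cleared as in Beigel et al. (1995) and Klivans and Servedio (2008). The new step is Lemma 3. It shows that tests of logarithmic degree force calibration to imply accuracy, even for a prediction that the learner cannot evaluate.

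## 3 Open-Set Domain Adaptation under Subtype Shift – Problem Definition and Identifiability

### 3.1 Problem Definition

All examples lie in the unit ball of $\mathbb R^d$.

**Definition 1 (Subtype shift).** Let $z$ range over a finite or countable set of subtypes, with probabilities $\pi_z>0$ and distributions $P_z$. The source and target are
$$P_{\mathcal S}=\sum_z\pi_zP_z,\qquad P_{\mathcal T}=\sum_z\pi_z\rho_zP_z+\alpha P_{\mathcal T,1},$$
where $\rho_z\ge0$ and $P_{\mathcal T,1}$ is the novel class. The problem has parameters $B,K\ge1$ if
$$\sum_z\pi_z\rho_z^2\le B^2,\qquad \sum_z\frac{P_{\mathcal S}(z\mid x)^2}{\pi_z}\le K\quad\text{for $P_{\mathcal S}$-almost all }x.$$
A *source pair* consists of two independent draws from $P_z$, for an unobserved $z\sim\pi$.

The parameter $B$ measures the shift, and $K$ is an effective number of subtypes. It is the squared augmentation complexity of Zhai et al. (2024), applied to the channel from $x$ to $z$. If every $\pi_z\ge\pi_{\min}$, then $K=B^2=1/\pi_{\min}$ is valid for all $P_z$ and all target proportions.

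**Assumption 1 (Separability with a margin).** There are unit vectors $w_1,\dots,w_m$ and a function $F:\{\pm1\}^m\to\{0,1\}$ with two properties. First, $|w_j\cdot x|\ge\gamma$ almost surely in both domains, for every $j$. Second,
$$h^*(x)=F\big(\operatorname{sign}(w_1\cdot x),\dots,\operatorname{sign}(w_m\cdot x)\big)$$
is almost surely $0$ under $P_{\mathcal S}$ and $1$ under $P_{\mathcal T,1}$.

Offsets can be absorbed into a constant coordinate, and $m>1$ allows several novel categories. The learner knows $B,K,\gamma,m$. Target samples are always unpaired and unlabeled. The error of a detector is $\operatorname{err}(h)=P_{\mathcal T}(h\ne h^*)$, so its recall is at least $1-\operatorname{err}(h)/\alpha$.

We study only the detector. If the joint law of example and class is fixed within each subtype, then by Cauchy–Schwarz a closed-set classifier with source error $\delta$ adds at most $B\sqrt\delta$ to the target error.

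### 3.2 Pairs Are Not Needed Statistically

We use a penalized, squared-loss form of the constrained rule. For a score $s$ and $\lambda>0$, let
$$\mathcal L(s)=\lambda\,\mathbb E_{\mathcal S}[s^2]+\mathbb E_{\mathcal T}[(1-s)^2].$$

**Lemma 1.** Every bounded score satisfies
$$\operatorname{err}\big(\mathbf 1\{s\ge1/2\}\big)\le4\big(\mathcal L(s)-\mathcal L(h^*)+B^2/\lambda\big).$$

For $m=1$, minimize the empirical version of $\mathcal L$ over the scores $w\cdot x/\gamma$ clipped to $[0,1]$, with $\|w\|\le1$. This class contains $h^*$. By the Rademacher contraction inequality, the expected excess loss from $N$ samples per domain is $O(\lambda/(\gamma\sqrt N))$. Taking $\lambda=8B^2/\epsilon$, we see that $O(B^4\gamma^{-2}\epsilon^{-4})$ *unpaired* samples suffice. The separation below is therefore computational.

## 4 The Computational Value of Pairs

### 4.1 Upper and Lower Bounds

Running times count real arithmetic operations and include the evaluation of the returned detector.

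**Theorem 1.** Let $\gamma,\epsilon\in(0,1/2]$ and $L=\log_2(KB/\gamma\epsilon)$. Under Assumption 1, Algorithm 1 returns $\hat h$ with $\mathbb E[\operatorname{err}(\hat h)]\le\epsilon$. It uses at most $N$ source pairs, $N$ target samples and $dN$ operations, where:

- **(a)** $N=2^{O(m\log(2m)\,L^2)}$ in general;
- **(b)** $N=(kKB/\gamma\epsilon)^{O(k)}$ if $m=1$ and there are at most $k$ subtypes, with $k$ known.

**Corollary 1 (Open-set label shift).** Suppose the source is labeled, every known class has source probability at least $1/K$, and class-conditional distributions agree across domains. Under Assumption 1 with fixed $m$, expected error $\epsilon$ is achievable in expected time $d\cdot2^{O(\log^2(K/\gamma\epsilon))}$, for arbitrary target proportions.

*Proof.* Take the classes as subtypes, with $B^2=K$. To form a pair, draw one example and continue until its label recurs. The expected number of extra draws equals the number of classes, which is at most $K$. ∎

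**Theorem 2.** Assume subexponential hardness of Learning with Errors (LWE), as stated in Appendix A.5, and fix $c<1/2$. No algorithm using unpaired samples runs in time $\exp(O((d+1/\gamma+1/\epsilon)^c))$ and achieves $\mathbb E[\operatorname{err}(\hat h)]\le\epsilon$ on all problems with $m=1$, two equally likely source subtypes, and $B=K=2$.

Theorem 1(b) solves these same problems in polynomial time. If the two subtypes are read as known classes, then discarding the class labels turns a polynomial problem into an exponential one. Chaudhari et al. motivate joint training of the classifier and the detector by multitask generalization. Our results identify a separate, computational reason to let the detector use the labels.

For $m=2$, making Theorem 1(a) polynomial would also settle a long-standing supervised problem. Given labeled examples of an intersection of two margin halfspaces, use the negatives as a single subtype and the marginal as the target. The best dependence on $1/\gamma$ that we know for this task in high dimension is quasi-polynomial (Klivans and Servedio, 2008; see Diakonikolas et al., 2025). Theorem 1 matches it under unknown shift and without a single labeled novel example.

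### 4.2 Why Should a Second Sample Help?

Let $M=(P_{\mathcal S}+P_{\mathcal T})/2$ and $\mathcal V=\mathbb R\oplus L^2(\pi)$. Define
$$f(x)=\Big(\tfrac{dP_{\mathcal T}}{dM}(x),\ \big(\tfrac{dP_z}{dM}(x)\big)_z\Big),\qquad a=\tfrac12(1,-\rho),\qquad R=2\sqrt K .$$
Up to scaling, $f$ is the posterior of a discriminator that also predicts the subtype. For bounded $g$, put
$$\mu(g)=\mathbb E_M[gf]=\big(\mathbb E_{\mathcal T}g,\ (\mathbb E_{P_z}g)_z\big).$$

**Lemma 2.** We have $\|a\|\le B$. Also $\|f(x)\|\le R$ and $\langle a,f(x)\rangle=h^*(x)$ for $M$-almost all $x$. For a source pair $(x,x')$,
$$\langle\mu(g),\mu(g')\rangle=\mathbb E_{\mathcal T}[g]\,\mathbb E_{\mathcal T}[g']+\mathbb E[g(x)g'(x')].\tag{1}$$

By (1), pairs supply the inner products needed to fit a model $\phi$ of $f$. The full posterior may be far too complex to learn. We need only the single linear functional $q=\langle a,\phi\rangle$ to approximate $h^*$, but $a$ is unknown.

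Suppose $m=1$ and $q$ takes values in $[0,1]$. Then $(h^*-q)(w_1\cdot x)\ge\gamma|h^*-q|$, so removing the linear correlations of the residual would suffice. The learner cannot clip $q$ to $[0,1]$, because it cannot evaluate $q$. It can, however, remove correlations with all low-degree polynomials in $(x,\phi(x))$. These include the polynomials in $(w_1\cdot x,q)$, whatever $a$ is.

The next lemma shows that this is enough. The *weight* of a polynomial, written $\operatorname{wt}$, is the sum of the absolute values of its coefficients.

**Lemma 3.** Let $Q\ge1$, $\gamma,\epsilon_0\in(0,1/2]$ and $L_0=\log_2(Q/\gamma\epsilon_0)$. For each $F:\{\pm1\}^m\to\{0,1\}$ there is a polynomial $G(p_1,\dots,p_m,q)$, of degree $O(m\log(2m)L_0)$ and weight $2^{O(m\log(2m)L_0^2)}$, such that
$$(h-q)\,G(p,q)\ge|h-q|-\epsilon_0$$
whenever $\gamma\le|p_j|\le1$ for all $j$, $|q|\le Q$, and $h=F(\operatorname{sign}p)$.

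The polynomial does not approximate $h$, which would require degree polynomial in $1/\gamma$. It only has to point from $q$ toward $h$, and this allows logarithmic degree.

## 5 A Solution from Paired Samples

The algorithm learns a representation and then fits a linear novelty head to it. Set
$$Q=BR,\qquad\lambda=16B^2/\epsilon,\qquad\epsilon_0=\epsilon/(64\lambda Q).$$
Let $D$ be the degree bound of Lemma 3. The number of rounds $T$ is chosen in Appendix A.4. Put $\eta=T^{-1/2}$, and let $\Pi_R$ denote projection onto the ball of radius $R$.

Round $t$ uses a kernel built from the current representation $\phi_t$. For Theorem 1(a), it is
$$\kappa_t(x,x')=\Big(\frac{1+x\cdot x'+\phi_t(x)\cdot\phi_t(x')/R^2}{3}\Big)^{D}.\tag{2}$$
For Theorem 1(b), draw a fresh $\zeta_t\sim\mathcal N(0,B^2I_T)$. Let $c_t(x)$ record which of $(-\infty,0)$, $[0,1]$, $(1,\infty)$ contains $\zeta_t\cdot\phi_t(x)$, and use
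$$\kappa_t(x,x')=\tfrac12(1+x\cdot x')\,\mathbf 1\{c_t(x)=c_t(x')\}.\tag{3}$$
Both kernels are positive semidefinite and bounded by $1$ in absolute value.

> **Algorithm 1: Novelty detection from source pairs**
>
> 1. Set $\phi_1\equiv0\in\mathbb R^T$.
> 2. For $t=1,\dots,T$:
>    - Draw $x_t\sim M$ and set $g_t=\kappa_t(\cdot,x_t)$.
>    - For each $i\le t$, estimate $\langle\mu(g_i),\mu(g_t)\rangle$ to within $1/(3T^3)$, using (1) and fresh samples. Append the estimates as a new row and column of a symmetric matrix $\tilde H$, adding $2/(3T^2)$ to the new diagonal entry.
>    - Let $u_t\in\mathbb R^T$ be the last row of the lower Cholesky factor of $\tilde H$, padded with zeros. If $\tilde H$ is not positive definite, return $\hat h\equiv0$.
>    - Draw $x_t'\sim M$ and set $v_t=u_t-g_t(x_t')\phi_t(x_t')$.
>    - Define $\phi_{t+1}(x)=\Pi_R\big(\phi_t(x)+\eta\,g_t(x)\,v_t\big)$.
> 3. Let $\bar\phi=T^{-1}\sum_{t\le T}\phi_t$. By projected stochastic gradient descent, find $\hat b$ minimizing $\mathcal L(b\cdot\bar\phi)$ over $\|b\|\le B$, up to expected excess $\epsilon/16$.
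> 4. Return $\hat h=\mathbf 1\{\hat b\cdot\bar\phi\ge1/2\}$.

After storing $x_t$, $\phi_t(x_t)$, $v_t$ and any $\zeta_t$, we can evaluate all the $\phi_t$ at a new point in $O(T(d+T))$ operations. Step 3 is convex. The algorithm never estimates the subtypes or their proportions.

## 6 Limitations and Future Work

We do not know whether polynomial time is possible for one halfspace and a growing number of subtypes. Theorem 1 also assumes that each subtype has exactly the same distribution in both domains. A coupling argument tolerates total variation error of order $\epsilon/N$, and we prove nothing stronger. Theorem 2 is conditional, and its novel class has inverse-polynomial mass. Finally, our exponents are large and we report no experiments. It would be useful to test whether a pair-based objective improves the optimization of CoLOR in practice.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

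*Proof of Lemma 1.* Let $\omega(x)=\sum_z\rho_zP_{\mathcal S}(z\mid x)$. The restriction of $P_{\mathcal T}$ to $\{h^*=0\}$ is $\omega P_{\mathcal S}$, and $\mathbb E_{\mathcal S}[\omega^2]\le B^2$ by Jensen's inequality. For $h\in\{0,1\}$ we have $(1-s)^2-(1-h)^2=(s-h)^2-2s(1-h)$. Therefore
$$\mathcal L(s)-\mathcal L(h^*)=\mathbb E_{\mathcal T}[(s-h^*)^2]+\mathbb E_{\mathcal S}[\lambda s^2-2\omega s]\ge\mathbb E_{\mathcal T}[(s-h^*)^2]-B^2/\lambda .$$
Every misclassified point has $(s-h^*)^2\ge1/4$. ∎

*Proof of Lemma 2.* We have $\|a\|^2\le(1+B^2)/4\le B^2$. The densities $dP_{\mathcal T}/dM$ and $dP_{\mathcal S}/dM$ sum to $2$, and $dP_z/dP_{\mathcal S}=P_{\mathcal S}(z\mid x)/\pi_z$. Hence
$$\|f\|^2\le(dP_{\mathcal T}/dM)^2+K(dP_{\mathcal S}/dM)^2\le4K.$$
Next, $\langle a,f\rangle$ is the density of $\frac\alpha2P_{\mathcal T,1}$ with respect to $M$. This measure equals $M$ on $\{h^*=1\}$ and vanishes elsewhere, so the density is $h^*$. Identity (1) follows from the independence of $x$ and $x'$ given $z$. ∎

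### A.2 Proof of Lemma 3

Put $\theta=\epsilon_0/5$ and $Q'=Q+1$. Let $n$ and $\ell$ be the least integers with $2^{n/2}\ge2Q'/(\gamma\theta)$ and $9^\ell\ge20m$. Then $n=O(L_0)$ and $\ell=O(\log(2m))$.

**Approximating the sign.** Define
$$A(y)=\prod_{j=0}^n(1+2^jy)^{2\ell},\qquad V(y)=A(y)+A(-y),\qquad S(y)=\frac{A(y)-A(-y)}{V(y)}.$$
Everywhere $A\ge0$, $V\ge1$ and $|S|\le1$. For $y\in[2^{-n},1]$, all the ratios $|1-2^jy|/(1+2^jy)$ are at most $1$. Some $j\le n$ has $2^jy\in[1,2]$, and its ratio is at most $1/3$. Thus $A(-y)/A(y)\le9^{-\ell}$. Since $S$ is odd,
$$|S(y)-\operatorname{sign}y|\le\frac1{10m}\qquad\text{for }2^{-n}\le|y|\le1.\tag{4}$$

**Representing the sign of $h-q$.** For $q\notin\{0,1\}$, the number
$$(2h-1)+\operatorname{sign}(-q)+\operatorname{sign}(1-q)$$
is an odd integer with the sign of $h-q$. Let $\tilde F$ be the multilinear extension of $2F-1$. It has weight at most $2^m$. On $[-1,1]^m$ it is bounded by $1$ and is $1$-Lipschitz in each variable. With $y_0=-q/Q'$ and $y_1=(1-q)/Q'$, set
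$$U=\Big[\tilde F\big(S(p_1),\dots,S(p_m)\big)+S(y_0)+S(y_1)\Big]\,V(y_0)V(y_1)\prod_{j=1}^mV(p_j).$$
This is a polynomial of degree $O(m\ell n)$. Weight is subadditive and submultiplicative, $y_0$ and $y_1$ have weight at most $1$, and $\operatorname{wt}(A)\le2^{\ell(n+1)(n+2)}$. So $\operatorname{wt}(U)$ is at most
$$\Gamma=(2^m+2)\big(2^{1+\ell(n+1)(n+2)}\big)^{m+2}=2^{O(m\ell n^2)}.$$
Also $|U|\le\Gamma$ on the domain of the lemma, because all arguments of $V$ lie in $[-1,1]$.

Call $q$ *critical* if its distance to $\{0,1\}$ is less than $2^{-n}Q'$. For noncritical $q$, (4) puts the bracket within $0.3$ of the odd integer above. Hence
$$(h-q)U\ge0.7\,|h-q|\qquad\text{for noncritical }q.\tag{5}$$

**Damping the critical values.** Let $\nu=O(m\ell n)$ be the least integer with $2^{n\nu}\ge8Q'\Gamma/\theta$. Define
$$W=\big(q(1-q)/\theta\big)^{2\nu},\qquad G=1-2q+4Q'\,W\,U.$$
Since $\operatorname{wt}(W)=(2/\theta)^{2\nu}\le2^{n\nu}$, the degree and weight of $G$ are as claimed. For critical $q$ we have $|q(1-q)|\le2\cdot2^{-n}Q'\le2^{-n/2}\theta$. Then $W\le2^{-n\nu}$ and $|h-q|\le2$, so
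$$|(h-q)\,4Q'WU|\le\theta\qquad\text{for critical }q.\tag{6}$$

Suppose $|q(1-q)|\ge\theta$. Then $q$ is noncritical and $W\ge1$, so (5) gives
$$(h-q)G\ge(2.8Q'-2Q-1)|h-q|\ge|h-q|.$$

Suppose instead $|q(1-q)|<\theta$. By (5) and (6), $(h-q)G\ge(h-q)(1-2q)-\theta$. Moreover $q$ is within $2\theta$ of $0$ or $1$. The map $(h,q)\mapsto(1-h,1-q)$ preserves $(h-q)(1-2q)$, $|h-q|$ and $q(1-q)$, so we may assume $|q|<2\theta$.

- If $h=0$, then $(h-q)(1-2q)\ge-|q|\ge|h-q|-4\theta$.
- If $h=1$, then $(h-q)(1-2q)=(1-q)-2q(1-q)\ge|h-q|-2\theta$.

In both cases $(h-q)G\ge|h-q|-5\theta$. ∎

### A.3 Calibration from Pairs

One pair and two target samples give an unbiased estimate of (1) that is bounded by $2$. By Hoeffding's inequality, $O(T^6\log(T/\epsilon))$ repetitions per entry make all estimates accurate with probability at least $1-\epsilon/4$.

We analyze the *idealized run*, in which any inaccurate estimate is replaced by the true value. It agrees with the actual run with probability at least $1-\epsilon/4$. Regard $\mathcal V$ as a subspace of $\mathcal W=\mathcal V\oplus\mathbb R^T$.

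**Lemma 4.** In the idealized run there is a linear isometry $J:\mathbb R^T\to\mathcal W$ with $Ju_t=(\mu(g_t),\xi_t)$ and $\|\xi_t\|\le1/T$. Its restriction to the first $t$ coordinates is determined before $x_t'$ is drawn.

*Proof.* Let $H$ be the Gram matrix of the $\mu(g_t)$. The matrix of estimation errors has operator norm at most $1/(3T^2)$. So $\tilde H-H$ has eigenvalues in $[1/(3T^2),1/T^2]$, and $\tilde H$ is positive definite. Let $\xi_t$ be row $t$ of the Cholesky factor of $\tilde H-H$. Then $\|\xi_t\|\le1/T$.

The families $(u_t)$ and $((\mu(g_t),\xi_t))$ both have Gram matrix $\tilde H$, which defines $J$. Row $t$ of a Cholesky factor depends only on the leading $t\times t$ block, and $u_1,\dots,u_t$ span the first $t$ coordinates. This proves the last claim. ∎

Define
$$b=J^*a,\qquad q_t=b\cdot\phi_t,\qquad\Delta_t=h^*-q_t,\qquad\mathcal E_t=\mathbb E_{x,x'\sim M}\big[\Delta_t(x)\Delta_t(x')\kappa_t(x,x')\big],$$
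with $x,x'$ independent. Then $\|b\|\le B$, $|q_t|\le Q$ and $|\Delta_t|\le2Q$. The function $\phi_t$ uses only the first $t-1$ coordinates, so $J\phi_t$ and $\Delta_t$ are determined before round $t$. For any $g$ in the reproducing kernel Hilbert space of $\kappa_t$, Cauchy–Schwarz gives
$$\mathbb E_M[\Delta_t\,g]\le\|g\|_{\kappa_t}\sqrt{\mathcal E_t}.\tag{7}$$

**Proposition 1.** For either kernel, $T^{-1}\sum_t\mathbb E[\mathcal E_t]\le4Q^2T^{-1/4}$.

*Proof.* Let $\Phi_t=\mathbb E_M\|f-J\phi_t\|^2$ and $r_t=\mathbb E_M[g_t(f-J\phi_t)]$. We have $\Phi_1\le R^2$, $\|r_t\|\le2R$ and $\|v_t\|\le\sqrt3+R\le2R$. Projection onto the ball commutes with $J$ and does not increase the distance to $f(x)$. Thus
$$\Phi_{t+1}\le\Phi_t-2\eta\langle r_t,Jv_t\rangle+4\eta^2R^2.$$
By Lemma 4, the expectation of $Jv_t$ over $x_t'$ is $r_t+(0,\xi_t)$. Taking expectations and summing over $t$ gives
$$\frac1T\sum_t\mathbb E\|r_t\|^2\le\frac{5R^2}{2\sqrt T}+\frac{2R}T\le\frac{4R^2}{\sqrt T}.$$
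By Lemma 2, $\langle a,r_t\rangle=\mathbb E_M[\kappa_t(\cdot,x_t)\Delta_t]$. Hence
$$\mathcal E_t=\mathbb E_{x_t}\big[\Delta_t(x_t)\langle a,r_t\rangle\big]\le2QB\,\mathbb E_{x_t}\|r_t\|.$$
Averaging over $t$ and applying Jensen's inequality proves the claim. ∎

### A.4 Proof of Theorem 1

We first choose $T$ so that
$$\frac1T\sum_t\mathbb E\,\mathbb E_M|\Delta_t|\le2\epsilon_0.\tag{8}$$

**Part (a).** Kernel (2) has feature map $\Psi^{\otimes D}$, where $\Psi(x)=(1,x,\phi_t(x)/R)/\sqrt3$. Each of the functions $1$, $w_j\cdot x$ and $q_t$ is a linear functional of $\Psi$ of norm at most $2Q$. Padding monomials with factors of $1$, we see that $g=G(w_1\cdot x,\dots,w_m\cdot x,q_t)$ satisfies
$$\|g\|_{\kappa_t}\le\operatorname{wt}(G)\,(2Q)^D\le\Lambda,\qquad\Lambda=2^{O(m\log(2m)L^2)}.$$
Here we used $L_0=O(L)$, and the bounds $D$ and $\Lambda$ do not depend on $F$. Lemma 3 and (7) give
$$\mathbb E_M|\Delta_t|\le\epsilon_0+\Lambda\sqrt{\mathcal E_t}.$$
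By Proposition 1, (8) holds for $T=\lceil(2Q\Lambda/\epsilon_0)^8\rceil$.

**Part (b).** Let $\tilde q=\zeta_t\cdot\phi_t$, and define
$$g=\mathbf 1\{\tilde q<0\}-\mathbf 1\{\tilde q>1\}+\gamma^{-1}(w_1\cdot x)\,\mathbf 1\{0\le\tilde q\le1\}.$$
For kernel (3), $\|g\|_{\kappa_t}^2\le4+2/\gamma^2\le4/\gamma^2$. Also $|g|\le1/\gamma$, and $(h^*-\tilde q)g\ge|h^*-\tilde q|$ on each of the three cells. With (7), this gives
$$\mathbb E_M|\Delta_t|\le\frac2\gamma\Big(\sqrt{\mathcal E_t}+\mathbb E_M|\tilde q-q_t|\Big).\tag{9}$$

Write $J\phi_t=(\chi_t,\psi_t)\in\mathcal V\oplus\mathbb R^T$. We show that $\psi_t$ stays small. Let $Y_t=\mathbb E_M\|\psi_t\|^2$ and $\bar\psi=\mathbb E_M[g_t\psi_t]$. The projection only shrinks vectors, and the second component of $Jv_t$ is $\xi_t-g_t(x_t')\psi_t(x_t')$. Therefore
$$\mathbb E_{x_t'}Y_{t+1}\le Y_t+2\eta\langle\bar\psi,\xi_t-\bar\psi\rangle+2\eta^2(T^{-2}+Y_t)\le(1+2/T)Y_t+3T^{-2},$$
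where we used $\langle\bar\psi,\xi_t-\bar\psi\rangle\le\|\xi_t\|^2/4$. Since $Y_1=0$, it follows that $\mathbb E Y_t\le3e^2/T\le25/T$.

Condition on the first $t-1$ rounds. As $J$ is an isometry, the random function $\tilde q$ has the same law as $\langle Z,\chi_t\rangle+\langle Z',\psi_t\rangle$. Here $Z$ and $Z'$ are independent $\mathcal N(0,B^2I)$ vectors in $\mathcal V$ and $\mathbb R^T$. Since $\dim\mathcal V\le k+1$ and $\|a\|\le B$, bounding the Gaussian density on a small ball gives
$$p_0:=\Pr\big[\|Z-a\|\le\gamma\epsilon_0/(2R)\big]\ge(\gamma\epsilon_0/kQ)^{O(k)}.$$
Conditional on this event, the mean of $\mathbb E_M|\tilde q-q_t|$ is at most $\gamma\epsilon_0/2+B\sqrt{Y_t}$. The same conditioning increases the mean of the nonnegative variable $\mathcal E_t$ by a factor of at most $1/p_0$. The left side of (9) does not depend on $\zeta_t$. Hence
$$\mathbb E\,\mathbb E_M|\Delta_t|\le\epsilon_0+\frac2\gamma\sqrt{\frac{\mathbb E[\mathcal E_t]}{p_0}}+\frac{10B}{\gamma\sqrt T}.$$
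By Proposition 1, (8) holds for some $T=(kKB/\gamma\epsilon)^{O(k)}$.

**The novelty head.** Let $s=b\cdot\bar\phi$. By (8) and convexity, $\mathbb E\,\mathbb E_M|s-h^*|\le2\epsilon_0$. Since $|s|\le Q$ and $Q,\lambda\ge2$,
$$\mathcal L(s)-\mathcal L(h^*)\le\lambda Q\,\mathbb E_{\mathcal S}|s-h^*|+(Q+2)\,\mathbb E_{\mathcal T}|s-h^*|\le2\lambda Q\,\mathbb E_M|s-h^*|.$$
The right side has mean at most $4\lambda Q\epsilon_0=\epsilon/16$. The vector $b$ is feasible in Step 3, which loses a further $\epsilon/16$. Also $B^2/\lambda=\epsilon/16$. Lemma 1 now bounds the expected error of the idealized run by $3\epsilon/4$, and so that of the actual run by $\epsilon$.

Step 3 is a convex problem on a ball of radius $B$, with stochastic gradients of norm $O(\lambda QR)$. It takes $O((\lambda Q^2/\epsilon)^2)$ steps. In total the algorithm uses $\operatorname{poly}(T,K,B,1/\epsilon)$ samples and $d\cdot\operatorname{poly}(T,K,B,1/\epsilon)$ operations. ∎

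### A.5 Proof of Theorem 2

Notation in this subsection is local. The subexponential LWE assumption is Assumption 2.4 of Diakonikolas et al. (2022). It concerns $n$-dimensional LWE with polynomial modulus and noise width a large constant times $\sqrt n$. It states that for every $\beta\in(0,1)$, no algorithm with $2^{O(n^\beta)}$ time and samples distinguishes LWE from uniform with advantage $2^{-O(n^\beta)}$. We use only the following consequence.

**Fact (Diakonikolas et al., 2022, Lemma 2.5).** Draw $\mathbf s$ uniformly from $\{\pm1\}^n$. Consider samples $(\mathbf a,b)$ with $\mathbf a$ uniform on $[0,1)^n$. In the *planted* case, $b=\mathbf s\cdot\mathbf a+e\bmod1$, where $e$ is independent Gaussian noise of standard deviation $O(1/n)$. In the *null* case, $b$ is uniform and independent of $\mathbf a$. For every $\beta\in(0,1)$, no algorithm running in time $2^{O(n^\beta)}$ distinguishes the two cases with constant advantage.

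Let $n$ be large, $\delta=1/100$ and $\sigma^2=\ln n$. We may condition every noise term on $|e|\le\delta/4$. This changes the law of $2^{O(n)}$ samples by $o(1)$ in total variation.

**Gaussian samples with a random frequency.** For each sample, draw $\omega$ uniformly from $[1,2]$. Let $\vartheta_\omega$ be the density of $\omega\mathbf u\bmod1$ for $\mathbf u\sim\mathcal N(0,\sigma^2I_n)$. Poisson summation gives
$$\vartheta_\omega\le\Big(1+2\sum_{j\ge1}\exp(-2\pi^2\sigma^2j^2)\Big)^n\le3.$$
Keep the sample with probability $\vartheta_\omega(\mathbf a)/3$. Then draw $\mathbf u$ from the Gaussian conditioned on $\omega\mathbf u\equiv\mathbf a\pmod 1$, one coordinate at a time.

The acceptance probability is $1/3$ for every $\omega$ and $e$. So the retained $\omega,\mathbf u,e$ are independent and have the laws just stated. Write $y=\mathbf s\cdot\mathbf u$. In the planted case $b\equiv\omega y+e\pmod1$, because $\mathbf s$ is integral. Discard the sample if $\|\mathbf u\|^2>4n\sigma^2$, which has probability $\exp(-\Omega(n))$. Let $\nu$ be the resulting law of $\mathbf u$.

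**The two domains.** Let $\|b\|_{\mathbb T}$ be the distance from $b$ to the nearest integer.

- The source sampler accepts if $\|b\|_{\mathbb T}\ge5\delta$.
- The target sampler accepts if $\|b\|_{\mathbb T}\ge5\delta$ or $\|b\|_{\mathbb T}\le\delta/2$.

Both output only $x=(\mathbf u\mathbf u^\top,1)/(5n\sigma^2)$, which lies in the unit ball of dimension $d=n^2+1$. In the null case, $P_{\mathcal S}=P_{\mathcal T}$.

In the planted case, the laws of $\mathbf u$ in the two domains are proportional to $A(y)\nu$ and $(A(y)+C(y))\nu$, where
$$A(y)=\Pr_{\omega,e}\big[\|\omega y+e\|_{\mathbb T}\ge5\delta\big],\qquad C(y)=\Pr_{\omega,e}\big[\|\omega y+e\|_{\mathbb T}\le\delta/2\big].$$
From $\omega\in[1,2]$ and $|e|\le\delta/4$ we get:

1. $A(y)=0$ for $|y|\le2\delta$.
2. $C(y)=1$ for $|y|\le\delta/8$, and $C(y)=0$ for $\delta\le|y|\le1/3$.
3. $A(y)\ge0.7$ and $C(y)\le0.03$ for $|y|\ge1/3$.

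For the third claim, fix $e$. Then $\omega y+e$ is uniform on an interval of length $|y|$. It falls in a $1$-periodic set of density $p$ with probability at most $p\lceil|y|\rceil/|y|\le3p$. Apply this with $p=10\delta$ and $p=\delta$. Since $\nu(|y|\ge1/3)=1-o(1)$, both samplers accept with probability at least $1/2$. This is also true in the null case.

**Separability.** Neither domain has mass on $\{\delta<|y|<2\delta\}$, and the source has none on $\{|y|\le\delta\}$. Declare the latter set novel. Let $w$ be the unit vector along $(-\mathbf s\mathbf s^\top,2\delta^2)$. Then $w\cdot x$ is a positive multiple of $2\delta^2-y^2$, so Assumption 1 holds with $m=1$ and $\gamma=\delta^2/(10n^2\sigma^2)$. The novel proportion satisfies
$$\alpha\ge\nu(|y|\le\delta/8)=\Omega\big(1/\sqrt{n\ln n}\big),\qquad1-\alpha\ge\int A\,d\nu\ge\tfrac12 .$$

**Two subtypes.** Let $P_{\mathcal T,0}$ be the target conditioned on being known. On $\{|y|\ge2\delta\}$ we have $C\le A/20$. Hence
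$$P_{\mathcal S}/1.05\le P_{\mathcal T,0}\le1.05\,P_{\mathcal S}.$$
So $P_1=P_{\mathcal T,0}$ and $P_2=2P_{\mathcal S}-P_{\mathcal T,0}$ are probability distributions. With $\pi=(\frac12,\frac12)$ and $\rho=(2(1-\alpha),0)$, they satisfy Definition 1 for $B=K=2$.

**The distinguisher.** Suppose that an algorithm of the kind excluded by the theorem exists. Run it on these samplers with $\epsilon=1/n$, enforcing its time bound. Use fresh samples to estimate
$$P_{\mathcal T}(\hat h=1)-P_{\mathcal S}(\hat h=1)$$
to within $1/n$, with probability $0.99$. Answer "planted" if the estimate exceeds $2/n$.

In the null case the difference is zero. In the planted case, Markov's inequality gives $\operatorname{err}(\hat h)\le10/n$ with probability at least $0.9$. On that event,
$$P_{\mathcal T}(\hat h=1)\ge\alpha-\frac{10}n,\qquad P_{\mathcal S}(\hat h=1)\le\frac{1.05}{1-\alpha}\cdot\frac{10}n\le\frac{21}n .$$
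The difference is then at least $\alpha-31/n>3/n$, so the distinguisher has constant advantage. Finally, $d+1/\gamma+1/\epsilon=O(n^2\ln n)$. The running time is therefore $2^{O(n^\beta)}$ for any positive $\beta\in(2c,1)$, which contradicts the Fact. ∎
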